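# Robust Relation Distillation via Three Spare Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized distillation method of Ma et al., each client fits the cosine similarities of its outputs to a weighted average of the similarities reported by its neighbors. Their analysis bounds the effect of Byzantine neighbors on one gradient. The loss is nonconvex, however, and we ask whether a small Byzantine weight can create a stable solution far from the honest teacher. The answer depends on the number of spare dimensions in the student's output. With none, even an honest teacher can trap the student. With one, an honest teacher cannot, but an arbitrarily small Byzantine weight can. With two, every second-order stationary point has at most twice the globally optimal loss of a student without spare dimensions. With three, every such point is at least as good as that global optimum. The last two guarantees hold for every teacher, batch size and number of classes. They apply to the nearest low-rank correlation matrix problem whenever the target is a correlation matrix, and the last one extends to squared-stress multidimensional scaling of arbitrary Euclidean data.

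## I. Introduction

Federated distillation lets clients with different architectures learn from one another by exchanging outputs on public data. Without a server, each client builds its own teacher, and a Byzantine neighbor can tailor its message to each receiver. Ma, Shen, Tian, Ke and Lyu [1] defend against such messages by filtering and weighting neighbors in three modalities. One of these, prediction correlation, transfers the matrix of cosine similarities between the standardized logits of a public mini-batch.

Filtering may leave the Byzantine neighbors a total weight $\beta>0$. Lemma 3 of [1] shows that this changes the distillation gradient by $O(\beta)$. It does not control where repeated gradient steps can stop. The relation loss is a nonconvex function on a product of spheres, and a small perturbation may turn a degenerate saddle into a local minimum.

We therefore ask: **if the Byzantine weight is small, must every local minimum of the relation loss be close to the honest teacher?** In general the answer is no. It becomes yes, up to the error of the best fit available to the original student, once three unused outputs are added.

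We obtain three results.

1. For every teacher, each second-order stationary point in dimension $r+3$ fits at least as well as the global optimum in dimension $r$. In dimension $r+2$, its error is at most $7/5$ times the optimal error. In both cases the Byzantine effect on the solution is linear in $\beta$.
2. Two spare dimensions are necessary for any such guarantee. One spare dimension removes all spurious local minima for a teacher of rank $r$, yet for every $\beta>0$ an attack can create one whose error does not depend on $\beta$.
3. For any Euclidean point cloud, each second-order stationary point of the squared stress in $\mathbb R^{r+3}$ is at least as good as the best embedding in $\mathbb R^r$.

Section II reviews earlier work, Section III defines the problem, and Section IV describes the modified student. Section V proves the guarantees, Section VI constructs the attacks, and Section VII concludes.

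## II. Related Work

### A. Relation Distillation and Low-Rank Correlation Matrices

Matching pairwise relations is an established form of distillation [2], [3], and logit standardization is studied in [4]. Byzantine resilience of prediction-based distillation is analyzed in [1] and [5]. These works do not describe the local minima of the relation loss.

On a fixed batch, minimizing this loss is the nearest low-rank correlation matrix problem, which arises in the calibration of interest-rate models. Zhang and Wu [6] and Grubišić and Pietersz [7] give a sufficient test for global optimality. They add a diagonal Lagrange multiplier to the target and check whether the solution consists of the leading eigencomponents of the sum. We use the same shifted matrix, and our task is to control the points that fail the test. When the target is the identity, every local minimum is global by the frame-potential theorem of Benedetto and Fickus [8].

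### B. Landscapes with Extra Dimensions

For linear objectives on products of spheres, dimension about $\sqrt{2B}$ generically removes spurious minima for $B$ points [9]. In dimension $k$, the gap is $O(1/k)$ of the range of the objective [10].

The closest results concern the squared stress, the Euclidean analogue of our loss. Given the exact distances of a configuration in $\mathbb R^r$, it can have spurious minima in dimension $r$ [11], [12]. Criscitiello [13] proved that all second-order stationary points are optimal in dimension $2r+2$, and Yan and Zhao [14] reduced this to $r+1$. These theorems require an exact fit, and [14] leaves stability under perturbed distances open.

We borrow the positivity argument for the stress matrix from [12]–[14] and the rank-deficiency argument from [15]. The dimension count in Theorem 6(b) parallels [14, Lemma 5.1]. The new ingredient is Lemma 5, which compares the whole spectrum of the stress with that of the student. To our knowledge, no earlier result compares all local minima of either loss with a global optimum, for targets of arbitrary rank, using a constant number of extra dimensions.

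## III. Problem Statement

Fix an honest receiver and a public mini-batch of $B$ samples with $C$ classes. A *correlation matrix* is a positive semidefinite $B\times B$ matrix with unit diagonal. Let $\mathcal E_r$ be the set of those with rank at most $r$. Matrix norms and inner products are Frobenius.

In [1], each row of logits is centered and normalized, and the relation matrix is the Gram matrix of these rows. We set the numerical stabilizer $\epsilon$ of [1] to zero and take the rows to be nonconstant. Centering removes one dimension, so the possible relation matrices are exactly the elements of $\mathcal E_{C-1}$.

The teacher is a convex combination of the retained relation matrices. Collecting the honest and the Byzantine terms gives

$$Q=(1-\beta)Q_H+\beta Q_A,$$

where $Q_H$ and $Q_A$ are correlation matrices, possibly of high rank. The teacher in [1] also includes the receiver's current matrix. That term only rescales the gradient, so we omit it and renormalize the weights.

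A student of *dimension* $k$ is a matrix $U\in\mathbb R^{B\times k}$ with unit rows $u_1,\dots,u_B$. Up to the factor $1/(B(B-1))$, its relation loss is

$$F(U)=\|X-Q\|^2,\qquad X=UU^\top.$$

We call $U$ *second-order stationary* if, on the product of spheres, the gradient of $F$ vanishes and its Hessian is positive semidefinite. Every local minimum has this property.

## IV. Methodology

The student in [1] has dimension $C-1$. We enlarge it in three steps.

1. **Output extension.** The client appends $p$ auxiliary outputs to its $C$ logits.
2. **Teacher construction.** It exchanges only the $C$ class logits and builds $Q$ with any filter and any convex weights.
3. **Relation distillation.** It centers and normalizes all $C+p$ outputs when evaluating its own side of the relation loss.

The student now has dimension $k=C-1+p$, and communication is unchanged. Theorem 1 with $r=C-1$ and $p=3$ shows that its worst local minimum is at least as good as the best fit achievable with $C$ outputs.

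## V. Theoretical Analysis

### A. Assumptions

We study the relation loss alone, with the batch and the teacher fixed. The only assumption on $Q$ is that it is a correlation matrix.

The results are stated for the outputs $U$. They also hold for network parameters $\theta$ wherever $\theta\mapsto U(\theta)$ is $C^2$ with surjective differential. At such a point every $C^2$ curve of outputs lifts locally to a curve of parameters, so second-order stationarity in $\theta$ implies it in $U$.

### B. Main Result

**Theorem 1 (Local solutions versus the global optimum).** *Let $Q$ be a correlation matrix, and let $U$ be second-order stationary in dimension $k$. Then*

$$\|X-Q\|\le\|Y-Q\|\qquad\text{for all }Y\in\mathcal E_{k-3},\tag{1}$$

$$\|X-Q\|\le\tfrac75\,\|Y-Q\|\qquad\text{for all }Y\in\mathcal E_{k-2}.\tag{2}$$

No fixed number of spare dimensions gives a factor below one. To see this, take $Q=I$ and let $r$ divide $B$. Every $X\in\mathcal E_k$ has loss at least $B^2/k-B$, while $r$ equal orthogonal clusters have loss $B^2/r-B$. The ratio of these values tends to $r/k$ as $B\to\infty$, and $r/k\to1$ as $r$ grows with $k-r$ fixed.

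**Corollary 2 (Byzantine influence on the solution).** *Let $(r,c)$ be $(k-3,1)$ or $(k-2,7/5)$, with $r\ge1$. Every second-order stationary point satisfies*

$$\frac{\|X-Q_H\|}{B}\le c\min_{Y\in\mathcal E_r}\frac{\|Y-Q_H\|}{B}+\sqrt2\,(1+c)\,\beta .$$

*Proof.* Theorem 1 and the triangle inequality give

$$\|X-Q_H\|\le c\|Y-Q_H\|+(1+c)\|Q-Q_H\|.$$

Since $\langle Q_A,Q_H\rangle\ge0$ and all entries lie in $[-1,1]$, we have $\|Q-Q_H\|=\beta\|Q_A-Q_H\|\le\sqrt2\,\beta B$. ∎

**Corollary 3 (Multidimensional scaling).** *Let $\delta_{bb'}=|y_b-y_{b'}|^2$ for points $y_1,\dots,y_B$ in a Euclidean space of any dimension, and define*

$$\mathcal S_\delta(Z)=\sum_{b,b'}\big(|z_b-z_{b'}|^2-\delta_{bb'}\big)^2 .$$

*If $Z$ is second-order stationary for $\mathcal S_\delta$ among configurations in $\mathbb R^{r+3}$, then $\mathcal S_\delta(Z)\le\mathcal S_\delta(Z')$ for every configuration $Z'$ in $\mathbb R^r$.*

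Corollary 3 is proved in Section V-F.

*Proof sketch for Theorem 1.* The argument has three steps.

1. At a stationary point, $Q$ differs by a diagonal matrix from $X+T$, where $T\succeq0$ and $TX=0$ (Lemma 4).
2. Nonnegative curvature forces any $M$ eigenvalues of $T$ to have no larger sum of squares than any $M+3$ nonzero eigenvalues of $X$ (Lemma 5).
3. A competitor of rank $k-3$ that captures $M$ eigenvalues of $T$ must give up $M+3$ eigenvalues of $X$. It therefore cannot gain.

### C. Positivity of the Stress Matrix

The Euclidean gradient of $F$ is $4(X-Q)U$. Thus $U$ is stationary exactly when $(X-Q)U=DU$ for some $D=\operatorname{Diag}(d_1,\dots,d_B)$. The *stress matrix* $T=Q-X+D$ then satisfies

$$TU=0,\qquad T_{bb}=d_b.$$

For any correlation matrix $Y$, the difference $Y-X$ has zero diagonal. Hence $\langle Q-X,Y-X\rangle=\langle T,Y\rangle$, and

$$\|Y-Q\|^2-\|X-Q\|^2=\|Y-X\|^2-2\langle T,Y\rangle.\tag{3}$$

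A direction $\Delta\in\mathbb R^{B\times k}$ is *tangent* if $\Delta U^\top$ has zero diagonal. By (3), along a curve with initial velocity $\Delta$, the loss changes in time $\eta$ by $2\eta^2H(\Delta)+o(\eta^2)$, where

$$H(\Delta)=\tfrac12\|U\Delta^\top+\Delta U^\top\|^2-\langle T,\Delta\Delta^\top\rangle.\tag{4}$$

Second-order stationarity means that $H\ge0$ on tangent directions.

**Lemma 4 (Positive stress).** *At every stationary point, $T\succeq0$. If $U$ is second-order stationary and $\operatorname{rank}U<k$, then $X=Q$.*

*Proof.* Suppose the least eigenvalue of $T$ is $-\nu<0$, with unit eigenvector $w$. From $TU=0$ we get $U^\top w=0$. Therefore

$$-\nu=w^\top Qw+w^\top Dw\ge\min_bT_{bb}.$$

The positive semidefinite matrix $T+\nu I$ thus has a zero diagonal entry, so $Te_b=-\nu e_b$ for some $b$. Multiplying by $U^\top$ gives $u_b=0$, a contradiction.

If $Ux=0$ for a unit vector $x$, then $\Delta=wx^\top$ is tangent for every $w$, and $H(\Delta)=-w^\top Tw$. Second-order stationarity now forces $T=0$. Hence $D=0$ and $X=Q$. ∎

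### D. Bound on the Stress Spectrum

Assume that $U$ is stationary and has rank $k$. After a rotation,

$$A=U^\top U=\operatorname{Diag}(a_1,\dots,a_k),\qquad a_1\ge\dots\ge a_k>0.$$

The vectors $p_j=Ue_j/\sqrt{a_j}$ are orthonormal eigenvectors of $X$. Complete them to an orthonormal basis with eigenvectors $q_1,\dots,q_{B-k}$ of $T$, whose eigenvalues are $t_1\ge t_2\ge\dots\ge0$.

**Lemma 5 (Spectral comparison).** *Let $U$ be second-order stationary of rank $k$. For $1\le M\le B-k$ and $J\subseteq\{1,\dots,k\}$, put*

$$\tau=\Big(\sum_{m\le M}t_m^2\Big)^{1/2},\qquad \alpha=\Big(\sum_{j\in J}a_j^2\Big)^{1/2}.$$

*If $|J|=M+3$, then $\tau\le\alpha$. If $|J|=M+2$, then $\tau\le\frac76\alpha$.*

*Proof.* Write $s=|J|$ and $S=\sum_{j\in J}a_j$, so that $S\le\sqrt s\,\alpha$. Let $P=UA^{-1}U^\top=\sum_jp_jp_j^\top$, and let $\ell_b=P_{bb}>0$.

(A) We first construct one test direction for each pair $(m,j)$. Define

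$$\Lambda=\operatorname{Diag}\Big(\frac{q_m(b)\,p_j(b)}{\ell_b}\Big)_{b\le B},\qquad \Delta=a_j^{-1/2}q_me_j^\top-\Lambda UA^{-1}.$$

The matrix $W=\Delta U^\top=q_mp_j^\top-\Lambda P$ has zero diagonal, so $\Delta$ is tangent. Set

$$\varphi_{mj}=\sum_b\frac{q_m(b)^2p_j(b)^2}{\ell_b},\qquad \kappa_{mj}=\|P\Lambda P\|^2 .$$

The definitions give

$$q_m^\top\Lambda p_j=\|\Lambda P\|^2=\varphi_{mj},\qquad \sum_{j=1}^k\varphi_{mj}=1.\tag{5}$$

Using $Pp_j=p_j$ and $Pq_m=0$, we obtain $\|W\|^2=1-\varphi_{mj}$ and $\operatorname{tr}(W^2)=\kappa_{mj}$. The first term of (4) is the sum of these two quantities. Since $T\succeq t_mq_mq_m^\top$,

$$\langle T,\Delta\Delta^\top\rangle\ge t_m(q_m^\top\Delta e_j)^2=\frac{t_m}{a_j}(1-\varphi_{mj})^2 .$$

Thus $H(\Delta)\ge0$ implies

$$\frac{t_m}{a_j}(1-\varphi_{mj})^2\le1-\varphi_{mj}+\kappa_{mj}.\tag{6}$$

(B) We next bound the terms $\kappa_{mj}$ jointly. Let

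$$T'=\sum_{m\le M}t_mq_mq_m^\top,\qquad P'=\sum_{j\in J}p_jp_j^\top,\qquad c_{bb'}=\frac{P_{bb'}^2}{\ell_b\ell_{b'}}.$$

Because $P\succeq0$, each $c_{bb'}$ lies in $[0,1]$. Expanding $\kappa_{mj}=\operatorname{tr}(\Lambda P\Lambda P)$ gives

$$\sum_{m\le M}\sum_{j\in J}t_m\kappa_{mj}=\sum_{b,b'}T'_{bb'}P'_{bb'}\,c_{bb'}.$$

Since $\langle T',P'\rangle=0$, we may replace $c_{bb'}$ by $c_{bb'}-\frac12$, whose absolute value is at most $\frac12$. The Cauchy–Schwarz inequality yields

$$\sum_{m\le M}\sum_{j\in J}t_m\kappa_{mj}\le\tfrac12\|T'\|\,\|P'\|=\tfrac12\tau\sqrt s.\tag{7}$$

(C) We now sum (6), assuming $\tau>0$. Put $x_m=\sum_{j\in J}(1-\varphi_{mj})$ and $z=(\sum_{m\le M}t_m^2x_m^2)^{1/2}$. By (5), $x_m\ge s-1$, so $\tau\le z/(s-1)$. By Cauchy–Schwarz,

$$\frac{x_m^2}{S}\le\sum_{j\in J}\frac{(1-\varphi_{mj})^2}{a_j}.$$

Multiply (6) by $t_m$, sum over $m\le M$ and $j\in J$, and apply (7):

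$$\frac{z^2}{S}\le\sum_{m\le M}t_mx_m+\frac{\tau\sqrt s}{2}\le z\Big(\sqrt M+\frac{\sqrt s}{2(s-1)}\Big).$$

Together with $\tau\le z/(s-1)$ and $S\le\sqrt s\,\alpha$, this gives

$$\frac{\tau}{\alpha}\le\frac{\sqrt{Ms}}{s-1}+\frac{s}{2(s-1)^2}.\tag{8}$$

If $M=s-3$, the right side of (8) is below one, because $2(s-1)^2>s$ and

$$\big(2(s-1)^2-s\big)^2-4(s-1)^2s(s-3)=5s^2-8s+4>0.$$

If $M=s-2$, it equals $\frac{2\sqrt2}{3}+\frac29<\frac76$ for $s=4$, and it is at most $1+\frac5{32}<\frac76$ for $s\ge5$.

The remaining case is $M=1$, $s=3$. By (5),

$$\kappa_{1j}=\|\Lambda P\|^2-\|(I-P)\Lambda P\|^2\le\varphi_{1j}-\varphi_{1j}^2.$$

Substituting in (6) gives $1-\varphi_{1j}\le2a_j/(t_1+a_j)$. Summing over $J$ and using concavity in $a_j$, we find $2\le2S/(t_1+S/3)$. Hence $t_1\le\frac23S\le\frac2{\sqrt3}\alpha<\frac76\alpha$. ∎

### E. Proof of the Main Result

By Lemma 4 we may assume that $U$ has rank $k$. Let $(r,\gamma)$ be $(k-3,1)$ or $(k-2,6/7)$, and let $Y\in\mathcal E_r$.

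(A) The matrix $\Sigma=X+\gamma T$ is positive semidefinite. For some $M\ge0$, its $r$ largest eigenvalues are $a_1,\dots,a_{r-M}$ and $\gamma t_1,\dots,\gamma t_M$. The Eckart–Young theorem gives

$$2\langle\Sigma,Y\rangle-\|Y\|^2=\|\Sigma\|^2-\|\Sigma-Y\|^2\le\sum_{j\le r-M}a_j^2+\gamma^2\sum_{m\le M}t_m^2 .$$

The right side is at most $\|X\|^2=\sum_{j\le k}a_j^2$. This is clear for $M=0$, and otherwise follows from Lemma 5 with $J=\{r-M+1,\dots,k\}$. Rearranging,

$$2\gamma\langle T,Y\rangle\le\|Y-X\|^2.\tag{9}$$

(B) For $\gamma=1$, inequality (9) and identity (3) prove (1).

(C) For $\gamma=6/7$, write $e=\|Y-X\|$, so that $\langle T,Y\rangle\le\frac7{12}e^2$. Then

$$e\,\|Y-Q\|\ge\langle Y-Q,Y-X\rangle=e^2-\langle T,Y\rangle\ge\tfrac5{12}e^2 .$$

Thus $e\le\frac{12}5\|Y-Q\|$, and (3) gives

$$\|X-Q\|^2\le\|Y-Q\|^2+\tfrac16e^2\le\tfrac{49}{25}\|Y-Q\|^2 .$$

This proves (2). ∎

### F. Proof of the Euclidean Corollary

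Let $k=r+3$, $\delta^Z_{bb'}=|z_b-z_{b'}|^2$, and $\rho=\delta^Z-\delta$.

Suppose first that $Z$ lies in an affine hyperplane. Moving the points along its normal with speeds $w_b$ shows that $\sum\rho_{bb'}(w_b-w_{b'})^2\ge0$. Taking $w$ to be each coordinate of the points $y_b$ and summing gives $\langle\rho,\delta\rangle\ge0$. Stationarity under scaling gives $\langle\rho,\delta^Z\rangle=0$. Hence $\mathcal S_\delta(Z)=\|\rho\|^2=-\langle\rho,\delta\rangle\le0$, and we are done.

Otherwise, relabel the points and apply a rigid motion so that $z_1=0$ and, for $j\le k$, the point $z_{j+1}$ lies in $\operatorname{span}(e_1,\dots,e_j)$ with positive $j$th coordinate. Configurations of this form make up an open subset $\mathcal N$ of a linear space. That space contains no nonzero infinitesimal rigid motion of $Z$.

For $0<\eta<1$, the numbers $\delta^\eta=(1-\eta)\delta+\eta\delta^Z$ are the squared distances of the points $y_b^\eta=(\sqrt{1-\eta}\,y_b,\sqrt\eta\,z_b)$. Moreover,

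$$\mathcal S_{\delta^\eta}=(1-\eta)\mathcal S_\delta+\eta\,\mathcal S_{\delta^Z}+\text{constant}.$$

The Hessian of $\mathcal S_{\delta^Z}$ at $Z$ is $8\sum\langle z_b-z_{b'},\dot z_b-\dot z_{b'}\rangle^2$. Since $Z$ affinely spans $\mathbb R^k$, it vanishes only on infinitesimal rigid motions. Thus $Z$ is a stationary point of $\mathcal S_{\delta^\eta}$ on $\mathcal N$ with positive definite Hessian.

Lift points to a sphere by $\iota_\varepsilon(z)=(\sqrt{1-\varepsilon^2|z|^2},\,\varepsilon z)$. Let $F_\varepsilon$ be the relation loss whose teacher is the Gram matrix of the $\iota_\varepsilon(y_b^\eta)$. As $\varepsilon\to0$,

$$2\varepsilon^{-2}\big(1-\langle\iota_\varepsilon z,\iota_\varepsilon z'\rangle\big)\to|z-z'|^2$$

in $C^2$ on bounded sets. Therefore $4\varepsilon^{-4}F_\varepsilon\circ\iota_\varepsilon\to\mathcal S_{\delta^\eta}$ in the same sense, and $F_\varepsilon\circ\iota_\varepsilon$ has local minimizers $Z_\varepsilon\to Z$ on $\mathcal N$.

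Gram–Schmidt on the first $k+1$ rows continuously rotates every spherical configuration near $\iota_\varepsilon Z_\varepsilon$ into $\iota_\varepsilon(\mathcal N)$. So $\iota_\varepsilon Z_\varepsilon$ is a local minimum of $F_\varepsilon$ in dimension $k+1$. Since $\iota_\varepsilon Z'$ has dimension $r+1$, inequality (1) gives $F_\varepsilon(\iota_\varepsilon Z_\varepsilon)\le F_\varepsilon(\iota_\varepsilon Z')$. Multiply by $4\varepsilon^{-4}$, let $\varepsilon\to0$, and then let $\eta\to0$. ∎

## VI. Attacks with Fewer Spare Dimensions

**Theorem 6 (Two spare dimensions are necessary).** *Fix a student dimension $k\ge2$.*

*(a) For arbitrarily large $B$, there is a teacher $Q\in\mathcal E_k$ with a local minimum satisfying $\|X-Q\|/B\ge1/(2k)$.*

*(b) If $Q\in\mathcal E_{k-1}$, then every local minimum has $X=Q$.*

*(c) For arbitrarily large $B$, there are an honest teacher $Q_H\in\mathcal E_{k-1}$, three Byzantine matrices in $\mathcal E_{k-1}$ with average $Q_A$, and a student $U$ with $\|X-Q_H\|/B\ge1/(2k)$, such that $U$ is a local minimum for every $\beta\in(0,1]$.*

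*The minima in (a) and (c) are strict up to rotation.*

Letting $\beta\to0$ in (c) shows that (2) fails for $\mathcal E_{k-1}$ with every finite factor.

### A. One Spare Dimension without Attack

*Proof of (b).* Suppose $U$ is a local minimum with $X\ne Q$. It has rank $k$ by Lemma 4, and we use the notation of Section V-D. Put $a=a_{k-1}$.

For $h\perp u_b$, equation (4) gives $H(e_bh^\top)=h^\top(A-d_bI)h$. Thus $A-d_bI$ is positive semidefinite on $u_b^\perp$, which implies $d_b\le a$.

Since $D\succeq0$, we have $X+T=Q+D\succeq Q$. The $k-1$ largest eigenvalues of $X+T$ therefore sum to at least $\operatorname{tr}Q=B>a_1+\dots+a_{k-1}$. It follows that $t_1>a$.

The $k$-dimensional span of $p_1,\dots,p_{k-1},q_1$ contains a unit vector $w$ with $Qw=0$, and

$$a\le w^\top(X+T)w=w^\top Dw\le a.$$

Equality on the left gives $w=Ux$ with $Ax=ax$. Equality on the right gives $d_b=a$ whenever $w_b=u_b^\top x\ne0$. Fix such an index $b$. Since $x$ and $u_b^\perp$ span $\mathbb R^k$, we obtain $A-aI\succeq0$, and hence $a_k=a$.

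So $N=\ker(A-aI)$ has dimension at least two, and $u_b$ has a nonzero component in $N$. Rotate that component slightly within $N$. This replaces $u_b$ by a unit vector $u_b+h$, with $0\ne h\in N$ and $u_b^\top h=-|h|^2/2$. By (3), the loss changes by

$$2h^\top(A-aI)h-2(u_b^\top h)^2=-\tfrac12|h|^4<0,$$

which contradicts local minimality. ∎

### B. Construction of the Traps

Write $\dot X=U\Delta^\top+\Delta U^\top$. Call a stationary point of full column rank *nondegenerate* if $H(\Delta)>0$ for every tangent $\Delta$ with $\dot X\ne0$. At full rank, $\dot X=0$ holds only for infinitesimal rotations. A nondegenerate point is therefore a local minimum that is strict up to rotation.

**Lemma 7 (Adding orthogonal clusters).** *Let $U_0$ be nondegenerate for $Q_0$, with stress $T_0\prec LI$. Let the rows of $G$ consist of $L$ copies of each standard basis vector of some Euclidean space. Then $U_0\oplus G$ is nondegenerate for $Q_0\oplus GG^\top$.*

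*Proof.* The point is stationary with stress $T_0\oplus0$. Split $\Delta$ and $\dot X$ into the corresponding blocks, so that $\dot X_{01}=U_0\Delta_{10}^\top+\Delta_{01}G^\top$. Since $T_0U_0=0$ and $G^\top G=LI$,

$$\langle T_0,\dot X_{01}\dot X_{01}^\top\rangle=L\langle T_0,\Delta_{01}\Delta_{01}^\top\rangle .$$

Let $H_0$ be the form (4) at $U_0$. Then

$$H(\Delta)=H_0(\Delta_{00})+\tfrac12\|\dot X_{11}\|^2+\langle I-T_0/L,\ \dot X_{01}\dot X_{01}^\top\rangle,$$

which is positive unless $\dot X=0$. ∎

*Proof of (a).* Let $Q_0$ be the all-ones matrix of order $2m$. Let $U_0$ be a single column with $m$ entries $1$ and $m$ entries $-1$. Its tangent space is zero, so it is nondegenerate. Here $D_0=2mI$, and $T_0\preceq Q_0+D_0\preceq4mI$.

Add $k-1$ clusters of size $L=5m$ by Lemma 7. Then $B=(5k-3)m$ and $\|X-Q\|=\sqrt8\,m\ge B/(2k)$. ∎

*Proof of (c).* Start with three groups of $m$ samples, on all of which the honest logits are identical. Byzantine client $l\in\{1,2,3\}$ negates the honest logits on group $l$. The resulting teacher $Q_0$ equals $1$ within groups and $c=1-4\beta/3$ between groups.

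Let $U_0$ place the groups at angles $0$, $2\pi/3$ and $4\pi/3$ on the unit circle. In angular coordinates, the loss is

$$\sum_{b,b'}\big(\cos(\psi_b-\psi_{b'})-(Q_0)_{bb'}\big)^2 .$$

The gradient vanishes by symmetry. Within a group, each summand has zero second derivative. Between groups, the second derivative of $(\cos\psi-c)^2$ at $\psi=\pm2\pi/3$ is $1-c$. The Hessian is therefore

$$\frac{4\beta}{3}\sum_{b,b'\text{ in different groups}}(\dot\psi_b-\dot\psi_{b'})^2 .$$

It vanishes only on a common rotation, so $U_0$ is nondegenerate.

Here $D_0=m(c+\frac12)I$, which gives $T_0\preceq Q_0+D_0\preceq\frac92mI$. Add $k-2$ orthogonal clusters of size $5m$ to the student and to every message, and apply Lemma 7. All messages then have rank $k-1$. Finally, $B=(5k-7)m$ and $\|X-Q_H\|=\sqrt{27/2}\,m\ge B/(2k)$. ∎

The curvature of this trap is proportional to $\beta$, so it is shallow when $\beta$ is small. The construction rules out a guarantee for all local minima. It does not estimate how often stochastic training reaches one.

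## VII. Conclusions

A small Byzantine effect on the gradient of the relation loss does not imply a small effect on its local minima. Two spare output dimensions are necessary and sufficient to restore that implication uniformly over teachers. With three, every second-order stationary point matches or beats the global optimum of the original student, and the same holds for squared-stress scaling of Euclidean data.

The results concern the relation loss for a fixed teacher. They make no claim about classification accuracy or about the combined three-modality update of [1]. We do not know whether the factor $7/5$ for two spare dimensions can be lowered to one.
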